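\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\SetAlgorithmName{Algorithmic Pattern}{algorithmic pattern}{List of Algorithmic Patterns}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Global Exactness of Penalty Functions and Termination of Penalty Methods via Local Boundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Dolgopolik's algorithmic characterisation of the global exactness of penalty functions with
vectorial penalty parameter. The proof rests on the quotient of the gain in the objective function by the constraint
violation. This quotient is bounded near every point, optimal or not, and it tends to infinity along any infinite run of
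the penalty method. Hence such a run has no limit points, and no convergence analysis of the iterates is needed. The
same argument gives the localization principle and the termination theorem for combined penalty updates. We also
shorten the proof of the convergence theorem for adaptive updates and show that, for finitely many constraints, global
exactness keeps the adaptive penalty parameters bounded.
\end{abstract}

\section{Introduction}

Exact penalization, which goes back to Eremin \cite{Eremin} and Zangwill \cite{Zangwill}, removes a constraint from an
optimization problem without changing its solutions. Exactness near a given solution follows from standard regularity
conditions. In infinite dimensional spaces, however, a penalty function can be exact near every global solution and
still fail to be globally exact \cite{Linear}.

Dolgopolik \cite{Source} described this gap in terms of algorithms, for penalty functions with vectorial parameter of
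the kind used in \cite{LippBoyd,BurachikKayaPrice}. His main result \cite[Theorems~2 and~3]{Source} concerns the method
that minimizes the penalty function and then multiplies the parameter by a fixed factor. Under lower semicontinuity and
local exactness at the global solutions, this method either stops at a global solution or produces a sequence without
limit points, and its termination characterises global exactness.

The proof in \cite{Source} follows the classical analysis of exterior penalty methods. Consecutive iterates are compared
to show that the objective values are monotone. Monotonicity is used to show that the constraint violation tends to
zero, and from this one deduces that limit points are optimal. Local exactness, transferred to the ray of parameters in
use by a comparison principle, is then applied at a limit point. The related proofs known to us also pass through
the vanishing of the violation and the optimality of limit points. This is so for the finite dimensional localization
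principle \cite[Theorems~3.1 and~4.1]{Unified} (see also \cite{Linear} and, for compact sets, \cite{DiPilloGrippo}) and
for the later general convergence theory \cite[Theorems~1 and~3]{Universal}.

Our goal is to show that all these steps can be omitted. Let $f$ be the objective function, $f_*$ the optimal value, and
$\varphi$ the penalty term. At an infeasible minimizer of the penalty function, the quotient
$(f_* - f(x)) / \| \varphi(x) \|$ is at least the penalty parameter, suitably measured. On the other hand, the quotient
is bounded above near \textit{every} point: near a solution by local exactness, and near any other point by lower
semicontinuity. So infeasible minimizers cannot accumulate anywhere as the parameter grows, and one never has to find
out what kind of point a limit point would be.

The quotient itself is well known. Its upper limit at a solution characterises local exactness
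\cite[Theorem~2.3]{Linear}, in close relation to calmness \cite{Burke}, and its supremum gives the least exact penalty
parameter \cite{Linear}. What we add is its use at nonoptimal points, where the argument is the one familiar from
Dini's theorem. No result from the literature is used in the proofs below.

Section~\ref{sect:Penalty} contains the definitions, the lemma on local boundedness, and the localization principle.
Section~\ref{sect:Algorithms} begins with the main result, Theorems~\ref{thrm:Dichotomy}
and~\ref{thrm:Characterisation}, and then treats adaptive and combined updates. Theorems~1--5 below are the theorems
with the same numbers in \cite{Source}, which we cite throughout in its first arXiv version.

\section{Exact Penalty Functions and a Locally Bounded Quotient}
\label{sect:Penalty}

We work in the setting of \cite{Source}. Given subsets $M$ and $Q$ of a metric space $X$ and a function
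$f \colon X \to \mathbb{R} \cup \{ + \infty \}$, consider the problem
\[
  \text{minimize} \enspace f(x) \quad \text{subject to} \quad x \in M \cap Q.
  \eqno{(\mathcal{P})}
\]
Its optimal value $f_*$ is assumed to be finite and attained. By a \textit{solution} we always mean a globally optimal
one.

Let $K$ be a closed convex pointed cone in a real normed space $Y$, and let
$\varphi \colon X \to K \cup \{ \infty \}$ vanish precisely on $M$. We write $K^*$ for the set of functionals
$\tau \in Y^*$ that are nonnegative on $K$, and $K^*_+$ for the set of those that are positive on
$K \setminus \{ 0 \}$. Put
\[
  p_K(\tau) = \inf\big\{ \langle \tau, y \rangle \bigm| y \in K, \: \| y \| = 1 \big\}, \qquad
  K^*_{++} = \big\{ \tau \in K^*_+ \bigm| p_K(\tau) > 0 \big\}.
\]
Penalty parameters are taken from a nonempty set $\mathcal{T} \subseteq K^*_+$ that is closed under multiplication by
positive numbers. The penalty function is
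\[
  \Phi_{\tau}(x) = f(x) + \langle \tau, \varphi(x) \rangle,
\]
with the convention $\| \infty \| = \langle \tau, \infty \rangle = + \infty$. We assume that $K \ne \{ 0 \}$, since
otherwise $\Phi_{\tau} = + \infty$ outside $M$ and all the theorems are trivial.

\begin{definition}
The penalty function is \textit{locally exact} at a solution $z$ of $(\mathcal{P})$ if there is
$\sigma \in \mathcal{T}$ such that $z$ is a local minimizer of $\Phi_{\tau}$ on $Q$ whenever $\tau \in \mathcal{T}$ and
$\tau - \sigma \in K^*$. It is \textit{globally exact} if there is $\sigma \in \mathcal{T}$, called an
\textit{exact penalty parameter}, such that for all these $\tau$ the global minimizers of $\Phi_{\tau}$ on $Q$ are
precisely the solutions of $(\mathcal{P})$.
\end{definition}

Global exactness clearly implies local exactness at every solution. We record the usual reformulation of the definition
(cf.~\cite[Lemma~1]{Source}).

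\begin{lemma} \label{lemma:Value}
If $\sigma$ is an exact penalty parameter, then $\Phi_{\sigma} \ge f_*$ on $Q$. Conversely, if $\sigma \in \mathcal{T}$
and $\Phi_{\sigma} \ge f_*$ on $Q$, then every $\tau \in \mathcal{T}$ with $\tau - \sigma \in K^*_+$, for instance
$2 \sigma$, is an exact penalty parameter.
\end{lemma}

\begin{proof}
The first claim holds because $\Phi_{\sigma}$ equals $f_*$ at a solution. For the second, if $\tau' - \tau \in K^*$,
then $\tau' - \sigma \in K^*_+$. Hence $\Phi_{\tau'} > f_*$ on $Q \setminus M$, while $\Phi_{\tau'} = f$ on $M \cap Q$.
\end{proof}

A point $x \in Q$ with $f(x) < f_*$ is infeasible, so we may define $\rho \colon Q \to [0, + \infty)$ by
\[
  \rho(x) = \begin{cases}
    \dfrac{f_* - f(x)}{\| \varphi(x) \|}, & \text{if } f(x) < f_* \text{ and } \varphi(x) \ne \infty,
    \\[2mm]
    0, & \text{otherwise.}
  \end{cases}
\]
Thus, for $c > 0$, the inequality $\rho(x) \le c$ means that $f(x) + c \| \varphi(x) \| \ge f_*$. Since
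$p_K(\tau) \| y \| \le \langle \tau, y \rangle \le \| \tau \| \| y \|$ on $K$, for all $x \in Q$ and $\tau \in K^*_+$ we
have
\begin{align}
  \Phi_{\tau}(x) \ge f_* \quad &\Longrightarrow \quad \rho(x) \le \| \tau \|, \label{eq:Upper}
  \\
  \Phi_{\tau}(x) \le f_* \text{ and } x \notin M \quad &\Longrightarrow \quad \rho(x) \ge p_K(\tau). \label{eq:Lower}
\end{align}

\begin{lemma}[Local Boundedness] \label{lemma:Bounded}
Assume that $f$ and $\| \varphi(\cdot) \|$ are lower semicontinuous (l.s.c.) on $Q$ and that the penalty function is
locally exact at each solution of $(\mathcal{P})$. Then every $z \in Q$ has a neighbourhood in $Q$ on which $\rho$ is
bounded.
\end{lemma}

\begin{proof}
If $z$ is a solution, then $\Phi_{\sigma} \ge \Phi_{\sigma}(z) = f_*$ near $z$ for some $\sigma$, and \eqref{eq:Upper}
applies. If not, then $f(z) > f_*$ or $\| \varphi(z) \| > 0$, so $f(z) + c \| \varphi(z) \| > f_*$ for some $c > 0$. By
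lower semicontinuity this inequality persists near $z$, and there $\rho \le c$.
\end{proof}

As a first application, which is not needed later, we obtain the localization principle.

\begin{theorem}[Localization Principle]
Assume that $Q$ is a closed subset of a finite dimensional normed space $X$, that $f$ and $\| \varphi(\cdot) \|$ are
l.s.c.\ on $Q$, and that $\mathcal{T} \subseteq K^*_{++}$. The penalty function is globally exact if and only if it is
locally exact at each solution of $(\mathcal{P})$ and the set $S = \{ x \in Q \mid \Phi_{\tau_0}(x) < f_* \}$ is bounded
(possibly empty) for some $\tau_0 \in \mathcal{T}$.
\end{theorem}

\begin{proof}
The conditions are necessary, since $S$ is empty when $\tau_0$ is an exact penalty parameter. Suppose that they hold.
Then $\rho$ is bounded on the compact set $\overline{S} \subseteq Q$ by Lemma~\ref{lemma:Bounded}, and on
$Q \setminus S$ by \eqref{eq:Upper}. Hence $\rho \le p_K(\sigma)$ on $Q$ for a large multiple $\sigma$ of $\tau_0$. This
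gives $\Phi_{\sigma} \ge f + p_K(\sigma) \| \varphi \| \ge f_*$ on $Q$, and Lemma~\ref{lemma:Value} applies.
\end{proof}

\section{The Algorithmic Characterisation of Global Exactness and Adaptive Penalty Updates}
\label{sect:Algorithms}

Each method of \cite{Source} picks, at step $n$, a global minimizer $x_n$ of $\Phi_{\tau_n}$ on $Q$. As in that paper,
statements about a method presuppose that these minimizers exist. Write $v_n = \Phi_{\tau_n}(x_n)$. Comparison with a
solution of $(\mathcal{P})$ gives
\begin{equation} \label{eq:Values}
  - \infty < f(x_n) \le v_n \le f_*.
\end{equation}
In particular, if $x_n$ is feasible, then it solves $(\mathcal{P})$ and $v_n = f_*$.

\begin{algorithm}[ht!]
\caption{Geometric Penalty Updates}
\label{alg:Geometric}

\textbf{Data.} A parameter $\tau_1 \in \mathcal{T}$ and a number $\theta > 1$.

\textbf{Step $n = 1, 2, \ldots$} Find a global minimizer $x_n$ of $\Phi_{\tau_n}$ on $Q$. \textbf{Stop} if $n \ge 2$ and
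$v_n = v_{n - 1}$. Otherwise continue with $\tau_{n + 1} = \theta \tau_n$.
\end{algorithm}

The next two theorems are the main result of \cite{Source}.

\begin{theorem} \label{thrm:Dichotomy}
Assume that $Q$ is closed, that $f$ and $\| \varphi(\cdot) \|$ are l.s.c.\ on $Q$, that the penalty function is locally
exact at each solution of $(\mathcal{P})$, and that $\tau_1 \in \mathcal{T} \cap K^*_{++}$. Then
Algorithmic Pattern~\ref{alg:Geometric} either stops at a solution of $(\mathcal{P})$ or produces an infinite sequence
$\{ x_n \}$ without limit points.
\end{theorem}

\begin{proof}
The stopping test is a feasibility test with a delay of at most one step. Indeed,
$\Phi_{\tau_n}(x_{n + 1}) \ge v_n$ gives
\[
  v_n + (\theta - 1) \langle \tau_n, \varphi(x_{n + 1}) \rangle \le v_{n + 1} \le f_*.
\]
So if $v_{n + 1} = v_n$, then $x_{n + 1}$ is feasible and solves $(\mathcal{P})$, while if $x_n$ is feasible, then
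$v_{n + 1} = v_n = f_*$.

In an infinite run all $x_n$ are therefore infeasible, and \eqref{eq:Lower} yields
\begin{equation} \label{eq:Growth}
  \rho(x_n) \ge p_K(\tau_n) = \theta^{n - 1} p_K(\tau_1) \to + \infty.
\end{equation}
By Lemma~\ref{lemma:Bounded} no point of $Q$ is a limit point of $\{ x_n \}$. As $Q$ is closed, there are no others.
\end{proof}

\begin{theorem} \label{thrm:Characterisation}
Assume that $\mathcal{T} \subseteq K^*_{++}$. The penalty function is globally exact if and only if it is locally exact
at each solution of $(\mathcal{P})$ and Algorithmic Pattern~\ref{alg:Geometric} stops after finitely many steps for
arbitrary $\tau_1 \in \mathcal{T}$.
\end{theorem}

\begin{proof}
Up to and including \eqref{eq:Growth}, the previous proof used only that $\tau_1 \in K^*_{++}$. If $\sigma$ is an exact
penalty parameter, then $\rho \le \| \sigma \|$ on $Q$ by \eqref{eq:Upper}, so \eqref{eq:Growth} excludes an infinite
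run; local exactness is automatic. Conversely, if a run stops at step $n$, then $\Phi_{\tau_n} \ge v_n = f_*$ on $Q$, and
$2 \tau_n$ is an exact penalty parameter by Lemma~\ref{lemma:Value}.
\end{proof}

\begin{remark}
Limit points were excluded using only three facts: $x_n \in Q \setminus M$, $\Phi_{\tau_n}(x_n) \le f_*$, and
$p_K(\tau_n) \to + \infty$. For this conclusion the points need not be minimizers, the parameters need not be monotone or
lie on a ray, and the penalty function need not be bounded below. The metric played no role either, so $X$ may be any
topological space, with limit points understood as cluster points.
\end{remark}

We turn to the other two methods of \cite{Source}, whose updates are modelled on \cite{BurachikKayaPrice}. They use an
embedding $i \colon K \to K^*$ with $\mathcal{T} + i(K) \subseteq \mathcal{T}$, and we state them together.

\begin{algorithm}[ht!]
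\caption{Adaptive ($\delta = 0$) and Combined ($\delta > 0$) Updates}
\label{alg:Adaptive}

\textbf{Data.} A parameter $\tau_1 \in \mathcal{T}$ and a number $\delta \ge 0$.

\textbf{Step $n = 1, 2, \ldots$} Find a global minimizer $x_n$ of $\Phi_{\tau_n}$ on $Q$. \textbf{Stop} if $x_n \in M$.
Otherwise pick $s_n > 0$ and continue with $\tau_{n + 1} = \tau_n + \delta \tau_1 + s_n i(\varphi(x_n))$.
\end{algorithm}

By \eqref{eq:Values}, this method can stop only at a solution of $(\mathcal{P})$. For $\delta = 0$ the numbers
$p_K(\tau_n)$ need not tend to infinity, and a separate argument is required. Following \cite{Source}, we treat this
method in \textit{the orthant case}: $Y = \mathbb{R}^m$, $K = \mathbb{R}^m_+$, $\mathcal{T} = (0, + \infty)^m$, and
$i(y) = y$. The condition on $s_n$ below covers both rules allowed there, $s_n \ge \gamma$ and
$s_n \ge \gamma / \| \varphi(x_n) \|$.

\begin{theorem} \label{thrm:Adaptive}
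In the orthant case, assume that $Q$ is closed, that $f$ and $\| \varphi(\cdot) \|$ are l.s.c.\ on $Q$, that
$\delta = 0$, and that $s_n \ge \gamma \min\{ 1, 1 / \| \varphi(x_n) \| \}$ for some $\gamma > 0$ and all $n$. Then
Algorithmic Pattern~\ref{alg:Adaptive} either stops at a solution of $(\mathcal{P})$ or produces an infinite sequence
with $\varphi(x_n) \to 0$, every limit point of which solves $(\mathcal{P})$. If a limit point exists and
$\{ \tau_n \}$ is bounded, then $\tau_n$ converges to some $\tau_*$, the penalty function is globally exact, and every
$\tau$ with $\tau - \tau_* \in K^*_+$ is an exact penalty parameter.
\end{theorem}

\begin{proof}
Consider an infinite run and put $y_n = \varphi(x_n)$. Let $J$ be the set of indices $j$ for which the coordinate
$\tau_n^{(j)} = \tau_1^{(j)} + \sum_{k < n} s_k y_k^{(j)}$ tends to infinity. For $j \notin J$ the series converges, so
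$s_n y_n^{(j)} \to 0$. For $j \in J$ we have $y_n^{(j)} \to 0$, because
\[
  \big( \tau_n^{(j)} - \tau_1^{(j)} \big) y_n^{(j)} \le \langle \tau_n - \tau_1, y_n \rangle
  = v_n - \Phi_{\tau_1}(x_n) \le f_* - v_1.
\]
Thus $\min\{ 1, s_n \} \| y_n \| \to 0$. This quantity is at least $\min\{ \| y_n \|, \gamma \| y_n \|, \gamma \}$, so
$y_n \to 0$.

By lower semicontinuity and \eqref{eq:Values}, a limit point $z$ is feasible and satisfies
$f(z) \le \sup_n v_n \le f_*$. Hence $z$ is a solution and $\sup_n v_n = f_*$. If in addition $\{ \tau_n \}$ is bounded,
it increases to some $\tau_* \in \mathcal{T}$. Then $\Phi_{\tau_*} \ge \sup_n v_n = f_*$ on $Q$, and
Lemma~\ref{lemma:Value} applies.
\end{proof}

It is asked in \cite[Remark~6]{Source} whether, conversely, global exactness forces $\{ \tau_n \}$ to be bounded. This
is known for updates with an additional correction term (see \cite[Remark~4(ii)]{Universal}). The same splitting of the
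coordinates shows that no correction is needed.

\begin{proposition}
In the orthant case, let $\delta = 0$ and let the numbers $s_n > 0$ be arbitrary. If the penalty function is globally
exact, then the parameters $\tau_n$ produced by Algorithmic Pattern~\ref{alg:Adaptive} are bounded.
\end{proposition}

\begin{proof}
We may assume that the run is infinite. Define $y_n$ and $J$ as above, and let $\sigma$ be an exact penalty parameter.
From $\Phi_{\tau_n}(x_n) \le f_* \le \Phi_{\sigma}(x_n)$ we get $\langle \tau_n - \sigma, y_n \rangle \le 0$. Hence for
all large $n$
\[
  \sum_{j \in J} y_n^{(j)} \le \sum_{j \in J} \big( \tau_n^{(j)} - \sigma^{(j)} \big) y_n^{(j)}
  \le \sum_{j \notin J} \sigma^{(j)} y_n^{(j)}.
\]
After multiplication by $s_n$ the right-hand side is summable over $n$. So $\sum_n s_n y_n^{(j)}$ converges for
$j \in J$ as well, which means that $J$ is empty.
\end{proof}

Finally, we return to general $Y$ and $K$. Combined updates are handled in the same way as geometric ones.

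\begin{theorem} \label{thrm:Combined}
Under the assumptions of Theorem~\ref{thrm:Dichotomy}, Algorithmic Pattern~\ref{alg:Adaptive} with $\delta > 0$ either
stops at a solution of $(\mathcal{P})$ or produces an infinite sequence $\{ x_n \}$ without limit points.
\end{theorem}

\begin{proof}
In an infinite run all $x_n$ are infeasible. Since $i$ takes values in $K^*$, \eqref{eq:Lower} gives
$\rho(x_n) \ge p_K(\tau_n) \ge (1 + (n - 1) \delta) p_K(\tau_1) \to + \infty$. Lemma~\ref{lemma:Bounded} and the
closedness of $Q$ exclude limit points.
\end{proof}

\begin{remark}
The last proof is unchanged if $\delta$ is replaced at step $n$ by any $\delta_n \ge 0$ with
$\sum_n \delta_n = + \infty$. This includes the variant from \cite[Remark~7]{Source}, in which the correction is applied
periodically.
\end{remark}

\end{document}
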